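# A TELESCOPING PROOF OF CONVERGENCE CRITERIA FOR A FIXED POINT METHOD FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Kumar, Deepmala and Das for their modified general fixed point method. One telescoping sum shows that, if an explicit matrix has a nonnegative inverse, then the linear complementarity problem has a unique solution and the method converges to it. Their spectral radius criterion follows in full, without its P-matrix assumption. Their first criterion for $H_+$-matrices, read entrywise and with a misprint corrected, follows without any spectral theory. Their second criterion for $H_+$-matrices is false as stated. We give a counterexample and prove the criterion under a restriction on the splitting.

**MSC.** 65F10, 90C33.

**Keywords.** Linear complementarity problem, matrix splitting, M-matrix, $H_+$-matrix, convergence.

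## 1. INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbb R^n$ such that

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0. \tag{1}$$

It occurs in quadratic programming, game theory and free boundary problems. See [3] for the theory and [6] for a recent survey of iterative methods.

Large sparse problems are often solved by projected iterations. Mangasarian [7] introduced a general scheme of this kind for symmetric matrices. Ahn [1] proved its convergence for nonsymmetric matrices under a spectral radius condition. Extending a method of Fang [4], Kumar, Deepmala and Das [5] proposed the modified general fixed point method (MGFP). Their main result, [5, Theorem 15], gives convergence for P-matrices under a spectral radius condition. From it they derive two criteria for $H_+$-matrices [5, Theorem 16]. After a change of variables, MGFP is a case of Mangasarian's scheme, and the spectral radius condition becomes Ahn's.

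The earlier proofs solve a one-step inequality for the new error, which produces a nonnegative iteration matrix, and then control the powers of that matrix.

- The proof in [5] also invokes the existence and uniqueness theorem for P-matrices. For $H_+$-matrices it needs, in addition, the theorem that an M-splitting of an M-matrix is convergent.
- Ahn compares successive iterates, as we shall, and so obtains existence. A hypothesis on $A$ must still be converted into a bound on a spectral radius.
- The recent treatment of projected SOR in [9, Section 5] builds a weighted maximum norm from the iteration matrix and applies Banach's theorem. For $H_+$-matrices it too cites the M-splitting theorem.

We add the one-step inequalities instead of iterating them. The sum telescopes, and one multiplication by a nonnegative inverse finishes the proof. This argument needs no iteration matrix, weighted norm, fixed point theorem or solvability theorem. Since a nonnegative inverse is what defines an M-matrix, the M-splitting theorem also disappears. A spectral radius enters only when it is itself the hypothesis, and then only through the geometric series.

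The telescoping device is classical. It is the one behind Caristi's fixed point condition [2] and the proof of the weak regular splitting theorem for linear systems [8, Section 2.4]. Our contribution is to apply it directly to the projected iteration.

Section 2 fixes the notation. Section 3 contains the proof and derives the criteria. Section 4 shows by exact examples that the changes we make to [5, Theorem 16] are needed. Section 5 concludes.

## 2. PRELIMINARIES

Inequalities, absolute values, minima and positive parts $x_+=\max\{0,x\}$ are taken entrywise. We use the elementary inequalities

$$|x_+-y_+|\le|x-y|,\qquad |Xx+Yy|\le |X||x|+|Y||y|. \tag{2}$$

Write $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular. Put $B=L+U$. The spectral radius is denoted by $\rho$.

**Definition 1.** A square matrix is a *P-matrix* if its principal minors are positive. It is an *M-matrix* if its off-diagonal entries are nonpositive and it has a nonnegative inverse.

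**Definition 2.** The matrix $A$ is an *$H_+$-matrix* if its diagonal entries are positive and $\langle A\rangle=D-|B|$ is an M-matrix.

The only result about matrices that we quote is the geometric series.

**Lemma 3** (see [8, Chapter 2]). *If $X\ge0$ and $\rho(X)<1$, then $(I-X)^{-1}=\sum_{j\ge0}X^j\ge0$.*

For strictly triangular $X\ge0$ the sum is finite, and the lemma is an algebraic identity.

## 3. MAIN RESULTS

Let $\Omega_1,\Omega_2$ be positive diagonal matrices and let $\phi$ be strictly lower triangular. Starting from any $s^{(0)}\in\mathbb R^n$, MGFP computes

$$s^{(k+1)}=\bigl(I-\Omega_2^{-1}(D+\phi-U)\Omega_1\bigr)s^{(k)}_++\Omega_2^{-1}(L+\phi)\Omega_1s^{(k+1)}_+-\Omega_2^{-1}q \tag{3}$$

and sets $z^{(k)}=\Omega_1s^{(k)}_+$. Since $L+\phi$ is strictly lower triangular, (3) determines the entries of $s^{(k+1)}$ one after another. We consider the infinite sequence, with no stopping test.

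Put

$$W=\Omega_2\Omega_1^{-1},\qquad E=L+\phi,\qquad F=W-D-\phi+U,$$

so that $A=W-E-F$. Multiplied by $\Omega_2$, equation (3) reads

$$\Omega_2s^{(k+1)}=Ez^{(k+1)}+Fz^{(k)}-q. \tag{4}$$

Taking positive parts gives

$$Wz^{(k+1)}=\bigl(Ez^{(k+1)}+Fz^{(k)}-q\bigr)_+. \tag{5}$$

As is well known, the stationary points of (5) are the solutions of (1).

**Lemma 4.** *A vector $z$ solves LCP$(q,A)$ if and only if $Wz=(Ez+Fz-q)_+$.*

*Proof.* Let $w=Az+q$. The difference of the two sides is $Wz-(Wz-w)_+=\min\{Wz,w\}$. It vanishes exactly when (1) holds. ∎

All the convergence criteria come from the next theorem.

**Theorem 5.** *Suppose that $C=W-|E|-|F|$ has a nonnegative inverse. Then LCP$(q,A)$ has a unique solution $z^*$, and $z^{(k)}\to z^*$ for every $s^{(0)}\in\mathbb R^n$.*

*Proof.* Let $d_k=|z^{(k+1)}-z^{(k)}|$. Subtract two consecutive equations (5) and apply (2). For $k\ge1$ this gives $Wd_k\le|E|d_k+|F|d_{k-1}$, that is,

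$$Cd_k\le|F|(d_{k-1}-d_k). \tag{6}$$

Add these inequalities and multiply by $C^{-1}\ge0$:

$$d_1+\dots+d_m\le C^{-1}|F|(d_0-d_m)\le C^{-1}|F|d_0 .$$

Thus $\sum_k(z^{(k+1)}-z^{(k)})$ converges absolutely, and $z^{(k)}$ has a limit $z^*$. By (5) and Lemma 4, $z^*$ solves (1).

If $y$ is any solution, Lemma 4 and (2) give $C|y-z^*|\le0$. Multiplying by $C^{-1}$ gives $y=z^*$. ∎

The auxiliary vectors converge as well. By (4), $s^{(k)}$ tends to $s^*=\Omega_2^{-1}((E+F)z^*-q)$ for every $s^{(0)}$. Hence $s^*$ is the only stationary point of (3), and $z^*=\Omega_1s^*_+$.

We now obtain [5, Theorem 15]. The assumption made there, that $A$ is a P-matrix, is not needed.

**Theorem 6.** *Let $A\in\mathbb R^{n\times n}$, and suppose that $\rho(T)<1$, where*

$$T=\bigl(I-|\Omega_2^{-1}(L+\phi)\Omega_1|\bigr)^{-1}\,\bigl|I-\Omega_2^{-1}(D+\phi-U)\Omega_1\bigr|.$$

*Then LCP$(q,A)$ has a unique solution $z^*$, and $z^{(k)}\to z^*$ for every $s^{(0)}\in\mathbb R^n$.*

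*Proof.* The matrix $N=\Omega_2^{-1}|E|\Omega_1\ge0$ is strictly lower triangular, so $(I-N)^{-1}\ge0$ and $T\ge0$. Since $(I-N)T=\Omega_2^{-1}|F|\Omega_1$, we have

$$C=\Omega_2(I-N)(I-T)\Omega_1^{-1}.$$

By Lemma 3, every factor has a nonnegative inverse. Apply Theorem 5. ∎

For projected SOR, this factorization and the redundancy of the P-matrix assumption also appear in [9, Section 5.2].

For $H_+$-matrices we need only write $C$ out. The diagonal, lower and upper parts occupy different positions, so $|F|=|W-D|+|\phi|+|U|$ and $|E|+|U|=|B+\phi|$. Therefore

$$C=\min\{D,\,2W-D\}-|\phi|-|B+\phi|. \tag{7}$$

**Theorem 7.** *Let $A$ be an $H_+$-matrix, and suppose that one of the following holds:*

*(a) $\Omega_2^{-1}\Omega_1\ge(D+\phi)^{-1}$, and $2\Omega_2\Omega_1^{-1}-(D+\phi)-|B+\phi|$ is an M-matrix;*

*(b) $\Omega_2^{-1}\Omega_1\le D^{-1}$, and*

$$|L+\phi|+|\phi|=|L|. \tag{8}$$

*Then LCP$(q,A)$ has a unique solution $z^*$, and $z^{(k)}\to z^*$ for every $s^{(0)}\in\mathbb R^n$.*

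*Proof.* (a) On the diagonal, the assumed inequality says that $W\le D$. Off the diagonal, it says that the strictly lower triangular matrix $R=I-D(D+\phi)^{-1}$ is nonnegative. Hence $D+\phi=(I-R)^{-1}D\ge0$, so $|\phi|=\phi$. By (7), $C$ is the M-matrix named in (a).

(b) Here $W\ge D$, so (7) and (8) give $C=D-|L|-|U|=\langle A\rangle$.

In both cases $C^{-1}\ge0$ by definition, and Theorem 5 applies. ∎

**Remark 8.** Theorem 7 is a corrected form of [5, Theorem 16]. The strict matrix inequalities there cannot hold in every entry when $n\ge2$, because both sides vanish above the diagonal. We read them as weak entrywise inequalities that are strict on the diagonal.

Part (a) contains the first case of that theorem. The term $2\Omega_2\Omega_1^{-1}$ is the one required by the factorization used in [5]. The form $2\Omega_2^{-1}\Omega_1$ that appears there must be a misprint, by Example 10.

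The second case assumes only $0<\Omega_2^{-1}\Omega_1\le(D+\phi)^{-1}$, and it is false by Example 11. That assumption implies the first inequality in (b), so our only addition is (8). Condition (8) says that each $\phi_{ij}$ lies between $0$ and $-L_{ij}$, and it includes Fang's choice $\phi=0$. The argument in [5] uses the two identities

$$I-|I-\Omega_2^{-1}(D+\phi)\Omega_1|=\Omega_2^{-1}(D+\phi)\Omega_1,\qquad D+\phi-|B+\phi|=\langle A\rangle .$$

The first forces $\phi=-|\phi|$, and the second then becomes (8). So (b) covers every case in which these identities hold. For other $\phi$, Theorem 5 still applies whenever (7) is an M-matrix.

**Remark 9.** Under the hypothesis of Theorem 5, the same sum gives a linear rate. Put $\gamma=\|C^{-1}|F|\|_1$ and $t_m=\sum_{k\ge m}\|d_k\|_1$. Summing (6) over $k\ge m\ge1$ and multiplying by $C^{-1}$ yields $t_m\le\gamma\|d_{m-1}\|_1=\gamma(t_{m-1}-t_m)$. Hence

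$$\|z^{(m)}-z^*\|_1\le t_m\le\Bigl(\frac{\gamma}{1+\gamma}\Bigr)^m t_0 .$$

## 4. NUMERICAL EXAMPLES

All computations below are exact. We take $\Omega_1=I$ and $s^{(0)}=z^{(0)}\ge0$.

**Example 10.** Let $n=1$, $A=1$, $q=-1$ and $\Omega_2=\frac12$. Then $\Omega_2^{-1}\Omega_1=2>D^{-1}$, and $2\Omega_2^{-1}\Omega_1-D=3$ is an M-matrix. However, (5) reads $z^{(k+1)}=(2-z^{(k)})_+$, which produces $0,2,0,2,\dots$. Thus $2\Omega_2\Omega_1^{-1}$ cannot be replaced by $2\Omega_2^{-1}\Omega_1$ in Theorem 7(a).

**Example 11.** Let $\Omega_2=2I$ and

$$A=\begin{pmatrix}1&-3\\0&1\end{pmatrix},\qquad \phi=\begin{pmatrix}0&0\\-\frac32&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\-1\end{pmatrix}.$$

Then $A$ is an $H_+$-matrix, the solution of (1) is $(1,1)^T$, and

$$\Omega_2^{-1}\Omega_1=\tfrac12I\le\begin{pmatrix}1&0\\ \frac32&1\end{pmatrix}=(D+\phi)^{-1},$$

with strict inequality on and below the diagonal. So the hypotheses of the second case of [5, Theorem 16] hold. One step $z\mapsto z'$ of (5) is

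$$2z_1'=(z_1+3z_2-2)_+,\qquad 2z_2'=\bigl(\tfrac32(z_1-z_1')+z_2+1\bigr)_+ .$$

It sends $(2,0)^T$ to $(0,2)^T$, and $(0,2)^T$ back to $(2,0)^T$. The method does not converge.

**Example 12.** For $n=2$ and $D=\Omega_2=I$, every pair $L,\phi$ that violates (8) produces a cycle for some $H_+$-matrix and some $q$.

Write $l=L_{21}$ and $f=\phi_{21}$. Since $|l+f|+|f|=\max\{|l|,|l+2f|\}$, failure of (8) means that $|l+2f|>|l|$. Put

$$u=-\frac1{l+2f},\qquad A=\begin{pmatrix}1&-u\\-l&1\end{pmatrix},\qquad z^*=\begin{pmatrix}|u|\\1\end{pmatrix},\qquad q=-Az^*.$$

Then $|ul|<1$, so $A$ is an $H_+$-matrix. One step of (5) is

$$z_1'=(uz_2-q_1)_+,\qquad z_2'=\bigl((l+f)z_1'-fz_1-q_2\bigr)_+ .$$

It exchanges $(|u|+u,\,0)^T$ and $(|u|-u,\,2)^T$.

## 5. CONCLUSION

When $W-|E|-|F|$ has a nonnegative inverse, adding the inequalities (6) shows that the MGFP iterates trace a path of finite length. Their limit is the unique solution of the LCP. The spectral radius theorem of [5] follows by factoring this matrix, and the corrected criteria for $H_+$-matrices follow by writing out its entries. The examples show that the second of those criteria does not hold for arbitrary $\phi$.
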